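\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Ot}{\widetilde{\mathcal O}}

\title{Linear Bandits under Exact Sliding-Window Constraints:\\ A Short Proof by Splicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Hosseini, Abbasi-Yadkori and Vakili: under an exact sliding-window constraint of length \(w\) and history-state diameter \(D\), rare-update optimistic planning has regret \(\Ot(d\sqrt T+dD+w)\). The algorithm, assumptions and benchmark are unchanged. We bound each episode on its own. \emph{Splicing} a segment of the benchmark into the learner's plan controls the cost of the constraint, and a \emph{trace} inequality controls the cost of estimation. The argument needs no value functions, span bounds, telescoping, elliptical potential lemma, or comparison of frozen and current confidence widths. It also shows that the additive \(w\) can be dropped, and it recovers the \(\Ot(d\sqrt T+\tau d+w)\) bound for convex, cyclically invariant constraints.
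\end{abstract}

\section{Introduction}

Rolling budgets, exposure caps and ramping limits make a learner's options depend on its recent actions. \citet{hav} model this by a \(d\)-dimensional linear bandit whose actions must obey
\[
(x_{t-w+1},\ldots,x_t)\in\mathcal C,\qquad w\le t\le T,
\]
for a known set \(\mathcal C\). Their most general result, Theorem~6.5, assumes that any viable history can be steered to any other in at most \(D\) steps. Their policy plans to the end of the horizon under an optimistic reward, and replans when the determinant of the design matrix doubles. Its regret against the best feasible trajectory is \(\Ot(d\sqrt T+dD+w)\).

The difficulty is that a plan is optimal for the whole remaining horizon, but only its beginning is executed. The plan might sacrifice reward for a later gain that the learner never collects. The original proof handles this with two families of Bellman values, one true and one optimistic. It bounds the span of their difference and telescopes across episodes. It then converts frozen confidence widths into current ones and sums them with the elliptical potential lemma.

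Our proof uses two observations instead. The first is \emph{splicing}. Given an optimal plan \(p\) and any feasible trajectory \(y\), form the sequence
\[
p_{1:i-1}\quad a\quad y_{i:j}\quad b\quad p_{j+1:T},
\]
where \(a\) and \(b\) are connecting paths of length at most \(D\), and keep its first \(T\) entries. The result cannot beat \(p\). The common past and future cancel, so \(p_{i:j}\) is as good as \(y_{i:j}\) up to \(\mathcal O(D)\). The second is a \emph{trace} bound. Since \(1+\tr A\le\det(I+A)\) for \(A\succeq0\), the squared frozen widths of an episode sum to at most \(2\). Together these show that an episode of length \(\ell\) has regret \(\Ot(\sqrt{d\ell}+D)\). There are \(\Ot(d)\) episodes, and the theorem follows.

We make three contributions.
\textbf{(i)} We prove the general regret bound, for the original policy, from these two observations and the standard confidence ellipsoid (Theorem~\ref{thm:main}).
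\textbf{(ii)} With a few more lines we remove the additive \(w\), allow approximate planning, and bound the regret on every time interval after initialization (Proposition~\ref{prop:ext}).
\textbf{(iii)} We derive the other online guarantee of \citet{hav}, their Theorem~5.4, from the same trace bound (Theorem~\ref{thm:cyclic}).

\section{Related Work}

\begin{table}[t]
\centering
\small
\caption{Ingredients of the two proofs. Numbers in the middle column refer to \citet{hav}.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\toprule
Task & Original proof & This proof\\
\midrule
Plan versus benchmark & Bellman form of the benchmark (I.1, 6.1) & One splice (Lemma~\ref{lem:splice})\\
& Span of value functions (6.3) & \\
& Episodewise value inequality (I.2) & \\
& Telescoping of continuation values & \\
\midrule
Sum of widths & Frozen versus current norms (H.2) & One trace (Lemma~\ref{lem:trace}(b))\\
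& Elliptical potential (H.3) & \\
\midrule
Number of episodes & Determinant growth (H.1, H.4) & Same (Lemma~\ref{lem:trace}(a))\\
Optimism & Confidence ellipsoid & Same (Lemma~\ref{lem:conf})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Sliding windows and memory.}
The model, both algorithms and both regret rates are due to \citet{hav}, whose proof is the only earlier one we know. The proof of their Lemma~6.3 prepends a connecting path to a continuation and then discards the excess steps. Our splice builds on that device. The added step is a second connecting path, back into the learner's own plan, which makes the continuation cancel. \citet{liu} combine determinant doubling with discounted planning for linear bandits with memory.

\paragraph{Deterministic control.}
Paying one diameter per episode is familiar from deterministic MDPs \citep{ortner}, and bounding the span of a value function by the diameter is familiar from \citet{jaksch}. For bandits on a graph, \citet{zhang} split the regret into confidence widths and a cost of \(\mathcal O(D)\) per episode, as we do. Their benchmark stays at a single best node. Comparing trajectories by cutting and pasting is a classical tool of turnpike theory; see \citet{zaslavski}.

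\paragraph{Rare updates.}
The confidence ellipsoid and the determinant-doubling rule, with its episode count, come from \citet{aps}. \citet{han} express the frozen widths of a batch through a trace, and \citet{calandriello} end a batch when its frozen variances sum past a threshold. \citet[Appendix~A]{zhou} compares determinant, spectral and trace criteria within a frozen block. Lemma~\ref{lem:trace} belongs to this circle of ideas, and we claim no novelty for the inequality itself.

Table~\ref{tab:comparison} lists what each proof uses.

\section{Problem Formulation}
\label{sec:model}

Fix \(\mathcal X\subseteq\mathbb R^d\), integers \(1\le w\le T\), and \(\mathcal C\subseteq\mathcal X^w\). A finite sequence of actions is \emph{feasible} if each of its blocks of \(w\) consecutive entries lies in \(\mathcal C\). A \emph{trajectory} is a feasible sequence of length \(T\). We write \(y_{i:j}=(y_i,\ldots,y_j)\), which is empty when \(j<i\). Juxtaposition denotes concatenation and \(|y|\) denotes length. For \(g:\mathcal X\to\mathbb R\), we put \(g(y):=\sum_t g(y_t)\).

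Let \(\mathcal F_t\) be generated by the first \(t\) actions and observations. In round \(t\), the learner plays an \(\mathcal F_{t-1}\)-measurable action \(x_t\) and observes
\[
Y_t=r(x_t)+\eta_t,\qquad r(x):=\langle\theta^\star,x\rangle,
\]
where \(\mathbb E[e^{u\eta_t}\mid\mathcal F_{t-1}]\le e^{u^2R^2/2}\) for all \(u\in\mathbb R\). We assume \(\|x\|_2\le L\) on \(\mathcal X\) and \(\|\theta^\star\|_2\le S\), so that \(|r|\le B:=LS\) on \(\mathcal X\). The sequence \(x_{1:T}\) must be a trajectory. Its pseudo-regret is
\[
\mathfrak R_T:=\sup_{\text{trajectories }y}r(y)-r(x_{1:T}),
\]
and \(\mathbb E[\mathfrak R_T]\) is the quantity \(\operatorname{Reg}^{\mathrm{off}}_\pi(T;\theta^\star)\) of \citet{hav}. As in that paper, \(\Ot\) hides logarithmic factors and the dependence on \(R,L,S\) and the regularizer \(\lambda\).

\section{Estimation: Confidence Widths within an Episode}
\label{sec:estimation}

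Fix \(\lambda\ge L^2\) and \(\delta\in(0,1]\), and define
\[
V_t:=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad
\widehat\theta_t:=V_t^{-1}\sum_{s<t}x_sY_s,\qquad
\beta_t:=R\sqrt{\log\frac{\det V_t}{\lambda^d\delta^2}}+\sqrt\lambda S.
\]
Both policies update at times \(t_1<\cdots<t_K\le T\). With \(t_{K+1}:=T+1\), \emph{episode} \(k\) is the interval \(\mathcal I_k:=\{t_k,\ldots,t_{k+1}-1\}\). It uses the frozen matrix \(W_k:=V_{t_k}\) and the optimistic reward
\[
U_k(x):=\operatorname{clip}_{[-B,B]}\Bigl(\langle\widehat\theta_{t_k},x\rangle+\beta_{t_k}\|x\|_{W_k^{-1}}\Bigr).
\]
The update times always satisfy \(\det W_{k+1}>2\det W_k\) for \(k<K\). Set
\[
\gamma:=d\log\Bigl(1+\frac{TL^2}{\lambda d}\Bigr),\qquad
\overline K:=1+\frac{\gamma}{\log2},\qquad
\overline\beta:=R\sqrt{\gamma+2\log(1/\delta)}+\sqrt\lambda S.
\]

\begin{lemma}[Trace bounds]
\label{lem:trace}
The following hold for any vectors \(x_1,\ldots,x_T\) of norm at most \(L\).
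\begin{enumerate}
\item[(a)] \(\beta_t\le\overline\beta\) for all \(t\le T\), and \(K\le\overline K\).
\item[(b)] If \(i\le j\le T\) and \(\det V_j\le2\det V_i\), then \(\sum_{t=i}^j\|x_t\|_{V_i^{-1}}^2\le2\).
\end{enumerate}
\end{lemma}

Appendix~\ref{app:trace} contains the proof. Our only probabilistic input is the standard result that the original proof also cites. We reproduce its proof in Appendix~\ref{app:conf} for completeness.

\begin{lemma}[{\citealp[Theorem~2]{aps}}]
\label{lem:conf}
For any predictable sequence \((x_t)\) in \(\mathbb R^d\), with probability at least \(1-\delta\) we have \(\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta_t\) for all \(t\le T\).
\end{lemma}

Call this event \(\mathcal G\). On \(\mathcal G\), Cauchy--Schwarz gives \(|\langle\widehat\theta_{t_k},x\rangle-r(x)|\le\beta_{t_k}\|x\|_{W_k^{-1}}\). Clipping moves a number toward \(r(x)\in[-B,B]\) without crossing it. Hence
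\begin{equation}
\label{eq:optimism}
r(x)\le U_k(x)\le r(x)+2\overline\beta\|x\|_{W_k^{-1}}
\qquad\text{for all }k\text{ and all }x\in\mathcal X.
\end{equation}

\section{Splicing: Learning under General Constraints}
\label{sec:general}

\subsection{Segments of an Optimal Plan}

A \emph{history} is an element \(s\in\mathcal X^{w-1}\). It is \emph{viable} if \(sx\in\mathcal C\) for some action \(x\). In particular, if \(y\) is a trajectory and \(w\le t\le T\), then its history before round \(t\), namely \(y_{t-w+1:t-1}\), is viable. A \emph{connector} from \(s\) to \(s'\) is a possibly empty sequence \(a\) such that \(sa\) is feasible and ends with \(s'\).

\begin{assumption}
\label{ass:diameter}
There is a finite \(D\) such that every ordered pair of viable histories has a connector of length at most \(D\).
\end{assumption}

The least such \(D\) is the history-state diameter of \citet[Assumption~6.2]{hav}. When \(w=1\), the only history is empty and \(D=0\).

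\begin{lemma}[Splicing]
\label{lem:splice}
Suppose Assumption~\ref{ass:diameter} holds. Let \(g:\mathcal X\to[-B,B]\) and \(w\le i\le j\le T\). If a trajectory \(p\) maximizes \(g\) among the trajectories that begin with \(p_{1:i-1}\), then every trajectory \(y\) satisfies
\[
g(y_{i:j})\le g(p_{i:j})+4BD.
\]
\end{lemma}

Appendix~\ref{app:splice} contains the proof.

\subsection{Regret of Optimistic Planning}

The \emph{rare-update optimistic planning} policy \citep[Algorithm~2]{hav} plays the first \(w-1\) actions of some trajectory and sets \(t_1=w\). At time \(t_k\) it computes a \emph{plan}, which is a maximizer of \(U_k\) among the trajectories that begin with \(x_{1:t_k-1}\). It follows this plan until the first time \(t\le T\) with \(\det V_t>2\det W_k\), if there is one. That time is \(t_{k+1}\), and the policy replans before choosing \(x_t\).

\begin{assumption}
\label{ass:planner}
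The initial actions and the plans exist, and the learner can compute them.
\end{assumption}

This is Assumption~6.4 of \citet{hav}.\footnote{They describe the plan as greedy for a Bellman recursion \(J_n(s)=\max_x\{U_k(x)+J_{n-1}(s')\}\), \(J_0=0\), where \(s'\) is the history after \(x\) and the maximum is over actions that begin a feasible \(n\)-step continuation. Along any such continuation \(U_k(x)\le J_n(s)-J_{n-1}(s')\), with equality along a greedy one. So their plans are exactly the maximizers used here.} The policy is feasible, since \(x_{1:T}\) equals its last plan.

\begin{theorem}[{\citealp[Theorem~6.5]{hav}}]
\label{thm:main}
In the model of Section~\ref{sec:model}, let \(\lambda\ge L^2\) and suppose Assumptions~\ref{ass:diameter} and~\ref{ass:planner} hold. With probability at least \(1-\delta\), rare-update optimistic planning satisfies
\begin{equation}
\label{eq:main}
\mathfrak R_T\le2\overline\beta\sqrt{2\overline KT}+4BD\overline K+2B(w-1).
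\end{equation}
With \(\delta=1/T\), it has \(\mathbb E[\mathfrak R_T]=\Ot(d\sqrt T+dD+w)\).
\end{theorem}

Appendix~\ref{app:main} contains the proof. The same argument gives three refinements, proved in Appendix~\ref{app:ext}. The second recovers Theorem~I.5 of \citet{hav}.

\begin{proposition}
\label{prop:ext}
In the setting of Theorem~\ref{thm:main}, the following hold on \(\mathcal G\).
\begin{enumerate}
\item[(a)] In \eqref{eq:main}, \(w-1\) can be replaced by \(\min\{w-1,D\}\). Thus \(\delta=1/T\) gives \(\mathbb E[\mathfrak R_T]=\Ot(d\sqrt T+dD)\).
\item[(b)] If each plan is feasible but only within \(\alpha\) of the maximum, then \eqref{eq:main} holds with an extra term \(\overline K\alpha\).
\item[(c)] With exact plans, every interval \(\mathcal I\subseteq\{w,\ldots,T\}\) and every trajectory \(y\) satisfy
\[
\sum_{t\in\mathcal I}\bigl(r(y_t)-r(x_t)\bigr)\le2\overline\beta\sqrt{2\overline K|\mathcal I|}+4BD\overline K.
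\]
\end{enumerate}
\end{proposition}

\section{Averaging: Learning under Cyclic Constraints}
\label{sec:cyclic}

Let \(\mathcal Z:=\{z\in\mathcal X:(z,\ldots,z)\in\mathcal C\}\), and let \(h(z)\) be the history consisting of \(w-1\) copies of \(z\). The next assumption replaces Assumptions~\ref{ass:diameter} and~\ref{ass:planner}.

\begin{assumption}
\label{ass:cyclic}
The set \(\mathcal X\) is compact and convex. The set \(\mathcal C\) is nonempty, closed, convex and invariant under cyclic shifts. For all \(z,z'\in\mathcal Z\), the learner can compute a connector from \(h(z)\) to \(h(z')\) of length at most \(\tau\).
\end{assumption}

\emph{Rare-switching OFUL} \citep[Algorithm~1]{hav} starts at \(t_1=1\). At time \(t_k\) it picks \(z_k\in\mathcal Z\) maximizing the unclipped optimistic reward, and hence also \(U_k\). If \(k>1\) and \(z_k\ne z_{k-1}\), it plays a connector from \(h(z_{k-1})\) to \(h(z_k)\) and leaves those rounds out of \(V_t\) and \(\widehat\theta_t\). It then repeats \(z_k\) until \(\det V_t>2\det W_k\). The first episode is prolonged, if necessary, to last \(w-1\) rounds.

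\begin{theorem}[{\citealp[Theorem~5.4]{hav}}]
\label{thm:cyclic}
In the model of Section~\ref{sec:model}, let \(\lambda\ge L^2\) and suppose Assumption~\ref{ass:cyclic} holds. Rare-switching OFUL is feasible, and with probability at least \(1-\delta\),
\[
\mathfrak R_T\le2\overline\beta\sqrt{2\overline KT}+2B\tau\overline K+4B(w-1).
\]
With \(\delta=1/T\), it has \(\mathbb E[\mathfrak R_T]=\Ot(d\sqrt T+\tau d+w)\).
\end{theorem}

Appendix~\ref{app:cyclic} contains the proof.

\section{Conclusion}

Every segment of an optimal plan is nearly optimal, and every determinant-doubling episode has bounded total squared width. These two facts let us bound the regret one episode at a time, with no potential carried between episodes. The planning oracle is still assumed. We also leave open the question of \citet{hav} of whether the factor \(d\) in the term \(\tau d\) is necessary.

\clearpage
\appendix

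\section{Proofs for Sections~\ref{sec:estimation} and~\ref{sec:general}: The Main Theorem}

\subsection{Proof of Lemma~\ref{lem:trace}}
\label{app:trace}

Let \(A\succeq0\) have eigenvalues \(\mu_1,\ldots,\mu_d\). Expanding \(\prod_n(1+\mu_n)\) for the lower bound, and using the AM--GM inequality for the upper bound, we get
\[
1+\tr A\le\det(I+A)\le\Bigl(1+\frac{\tr A}{d}\Bigr)^d.
\]

(a) The upper bound with \(A=V_t/\lambda-I\) gives \(\det V_t\le\lambda^de^\gamma\). Hence \(\beta_t\le\overline\beta\). Also \(2^{K-1}\lambda^d\le\det W_K\le\lambda^de^\gamma\), so \(K\le\overline K\).

(b) The lower bound with \(A=V_i^{-1/2}(V_j-V_i)V_i^{-1/2}\) gives
\[
\sum_{t=i}^{j-1}\|x_t\|_{V_i^{-1}}^2=\tr A\le\frac{\det V_j}{\det V_i}-1\le1.
\]
The term \(t=j\) is at most \(L^2/\lambda\le1\). \qed

\subsection{Proof of Lemma~\ref{lem:splice}}
\label{app:splice}

Let \(a\) be a connector from the history of \(p\) before round \(i\) to that of \(y\). If \(j<T\), let \(b\) be a connector from the history of \(y\) before round \(j+1\) to that of \(p\). If \(j=T\), let \(b\) be empty. All these histories are viable, so we can take \(m:=|a|+|b|\le2D\). The sequence
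\[
q:=p_{1:i-1}\;a\;y_{i:j}\;b\;p_{j+1:T}
\]
is feasible, because each piece after the first is preceded by \(w-1\) actions from which it is known to be feasible. It has length \(T+m\), so \(q_{1:T}\) is a trajectory beginning with \(p_{1:i-1}\). Each of the \(m\) deleted actions is worth at most \(B\), and each of the \(m\) connector actions is worth at least \(-B\). By the optimality of \(p\),
\[
g(p)\ge g(q_{1:T})\ge g(q)-Bm\ge g(p)-g(p_{i:j})+g(y_{i:j})-2Bm.
\]
Cancel \(g(p)\) and use \(m\le2D\). \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Work on \(\mathcal G\), and fix a trajectory \(y\) and an episode \(\mathcal I_k=\{i,\ldots,j\}\). The learner's actions \(x_{i:j}\) agree with its \(k\)th plan, and \(\det V_j\le2\det V_i\) by the update rule. Therefore
\begin{equation}
\label{eq:episode}
r(y_{i:j})\le U_k(y_{i:j})\le U_k(x_{i:j})+4BD\le r(x_{i:j})+2\overline\beta\sqrt{2|\mathcal I_k|}+4BD.
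\end{equation}
The first step is \eqref{eq:optimism}, and the second is Lemma~\ref{lem:splice}. The third is \eqref{eq:optimism}, followed by Cauchy--Schwarz and Lemma~\ref{lem:trace}(b).

Sum \eqref{eq:episode} over the \(K\le\overline K\) episodes, using \(\sum_k\sqrt{|\mathcal I_k|}\le\sqrt{KT}\). The first \(w-1\) rounds add at most \(2B(w-1)\). Taking the supremum over \(y\) proves \eqref{eq:main}.

For \(\delta=1/T\), the complement of \(\mathcal G\) adds at most \(2BT\delta=2B\) to the expectation. Finally, \(\overline\beta=\Ot(\sqrt d)\) and \(\overline K=\Ot(d)\). \qed

\section{Proofs for Sections~\ref{sec:general} and~\ref{sec:cyclic}: Further Guarantees}

\subsection{Proof of Proposition~\ref{prop:ext}}
\label{app:ext}

(a) The histories \(s=x_{1:w-1}\) and \(s'=y_{1:w-1}\) are viable. A shortest connector \(a\) from \(s\) to \(s'\) satisfies \(sa=cs'\) for some sequence \(c\) with \(|c|=|a|\le D\). So the first \(w-1\) rounds contribute \(r(s')-r(s)=r(a)-r(c)\le2BD\).

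(b) In the proof of Lemma~\ref{lem:splice}, the first inequality becomes \(g(p)+\alpha\ge g(q_{1:T})\). This adds \(\alpha\) to the bound \eqref{eq:episode} for each episode.

(c) For every \(i\ge t_k\), the \(k\)th plan remains a maximizer among the trajectories that share its first \(i-1\) actions. The squared frozen widths over any subset of \(\mathcal I_k\) sum to at most \(2\). So \eqref{eq:episode} holds with \(\mathcal I\cap\mathcal I_k\) in place of \(\mathcal I_k\) whenever this intersection is nonempty. Sum over \(k\) as before. \qed

\subsection{Proof of Theorem~\ref{thm:cyclic}}
\label{app:cyclic}

The first episode establishes the history \(h(z_1)\). Repeating \(z_k\) from \(h(z_k)\) is feasible and preserves that history, and each connector leads feasibly to the next such history. Hence the policy is feasible.

We reduce the benchmark by the averaging step of \citet{hav}. The average of the \(w\) cyclic shifts of a window in \(\mathcal C\) is a constant window in \(\mathcal C\). So the mean action of every feasible window lies in \(\mathcal Z\). Thus the compact set \(\mathcal Z\) is nonempty, and \(r\) has a maximizer \(z^\star\) on it. Cutting a trajectory \(y\) into full windows and at most \(w-1\) remaining actions gives
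\begin{equation}
\label{eq:stationary}
r(y)\le Tr(z^\star)+2B(w-1).
\end{equation}

Leaving a connector round out of the estimator is the same as replacing its action by \(0\) there. The modified sequence is predictable and bounded by \(L\), so Lemmas~\ref{lem:trace} and~\ref{lem:conf} apply to it. Work on \(\mathcal G\). Call \(t\in\mathcal I_k\) \emph{regular} if it is not a connector round and \(\det V_t\le2\det W_k\). In a regular round \(x_t=z_k\), so
\[
r(z^\star)\le U_k(z^\star)\le U_k(x_t)\le r(x_t)+2\overline\beta\|x_t\|_{W_k^{-1}}.
\]
In each episode containing a regular round, apply Lemma~\ref{lem:trace}(b) with \(i=t_k\) and \(j\) its last regular round. The squared widths of all regular rounds then sum to at most \(2\overline K\). By Cauchy--Schwarz, these rounds lose at most \(2\overline\beta\sqrt{2\overline KT}\) against \(z^\star\).

Every other round belongs to a connector or to the prolongation of the first episode. There are at most \(\tau\overline K+w-1\) of them, and each loses at most \(2B\). Adding \eqref{eq:stationary} proves the high-probability bound. The bound in expectation follows as in Appendix~\ref{app:main}. \qed

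\section{The Standard Confidence Ellipsoid}
\label{app:conf}

This is the method-of-mixtures proof of Lemma~\ref{lem:conf} from \citet{aps}. Put \(\xi_t:=\sum_{s<t}\eta_sx_s\). Since \(\widehat\theta_t-\theta^\star=V_t^{-1}(\xi_t-\lambda\theta^\star)\) and \(V_t\succeq\lambda I\),
\[
\|\widehat\theta_t-\theta^\star\|_{V_t}\le\|\xi_t\|_{V_t^{-1}}+\sqrt\lambda S.
\]
If \(R=0\), then \(\xi_t=0\) almost surely and we are done. Otherwise, for each \(u\in\mathbb R^d\), the sub-Gaussian condition makes
\[
M_t(u):=\exp\Bigl(\frac{\langle u,\xi_t\rangle}{R}-\frac12\sum_{s<t}\langle u,x_s\rangle^2\Bigr)
\]
a nonnegative supermartingale with \(M_1(u)=1\). The same holds for its average over \(u\sim\mathcal N(0,\lambda^{-1}I)\). Completing the square shows that this average is
\[
M_t=\Bigl(\frac{\lambda^d}{\det V_t}\Bigr)^{1/2}\exp\Bigl(\frac{\|\xi_t\|_{V_t^{-1}}^2}{2R^2}\Bigr).
\]
Ville's maximal inequality gives \(\mathbb P(\sup_tM_t\ge1/\delta)\le\delta\). Outside this event, \(\|\xi_t\|_{V_t^{-1}}^2\le R^2\log\bigl(\det V_t/(\lambda^d\delta^2)\bigr)\) for all \(t\), which proves the lemma. \qed

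\end{document}
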